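# RESAMPLING: LARGE EXCEPTIONAL SETS IN HÖLDER MODELS

Claude

*Autonomous unpublished manuscript*

Putter and van Zwet (1996) showed that if a sampling distribution is continuous in $P$ and converges for every $P$, then resampling from a consistent estimator with values in the model works outside a set of the first category. For parametric models there are versions of their results in which the exceptional set has measure zero. We show that there is no such version for positive Hölder densities on $[0,1]$. For every weakly consistent resampling scheme we construct an estimator of the mean, depending on the scheme, which eventually equals the sample mean along every sequence of observations, and whose bootstrap is inconsistent at almost every density. This means that on every line of densities parallel to a certain direction, the bootstrap succeeds at most on a set of Hausdorff dimension zero.

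For schemes with values in a Hölder ball of smoothness $s$, we find exactly the resample sizes $M\to\infty$ at which this happens. If $M=O(N^{2s/(2s+1)})$, one scheme works at every density in the ball for all estimators asymptotically equivalent to the sample mean. Otherwise every consistent scheme fails almost everywhere for some such estimator.

## 1. Exceptional sets

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $P$ on $[0,1]$, mean $\mu(P)$ and variance $\sigma^2(P)$. We identify a distribution with its density when it has one. We write $l$ for the Lévy metric and $H$ for the Hellinger metric, so that $H^2(f,g)=\int(f^{1/2}-g^{1/2})^2$.

For $s>0$, let $k$ be the largest integer less than $s$. Let $C^s$ consist of the $k$ times differentiable functions on $[0,1]$ for which
$$
\|f\|_s=\max\Big\{\max_{0\le i\le k}\|f^{(i)}\|_\infty,\ \sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{s-k}}\Big\}
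$$
is finite. This norm is nondecreasing in $s$. Our models are
$$
\mathscr P(s,L)=\Big\{f:\ \int f=1,\ f\ge 1/L,\ \|f\|_s\le L\Big\},\qquad \mathscr P(s)=\bigcup_{L>1}\mathscr P(s,L),
$$
where always $L>1$. Each $\mathscr P(s,L)$ is convex and Hellinger-compact, and on it $H$ and $l$ induce the same topology.

A *resampling scheme* is a sequence $\hat P_N=p_N(X_1,\ldots,X_N,U)$. Here $p_N$ is a measurable map into the distributions on $[0,1]$, and $U$ is an independent uniform variable that allows for randomization. Probabilities and expectations under $P$, including this randomization, are denoted by $\Pr_P$ and $E_P$. The scheme is *consistent* on $\mathscr P$ if $E_P\,l(\hat P_N,P)\to0$ for every $P\in\mathscr P$, and *uniformly consistent* if the convergence is uniform on $\mathscr P$. It need not take its values in $\mathscr P$ unless we say so.

For an estimator $T_N=t_N(X_1,\ldots,X_N)$ of the mean and any distribution $Q$, let $\tau_N(Q)$ be the law of $N^{1/2}(T_N-\mu(Q))$ under $Q$. We only consider estimators with $T_N-\bar X_N=o_P(N^{-1/2})$ for all $P$ in the model, so that
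$$
\tau_N(P)\to\tau(P)=\mathcal N(0,\sigma^2(P)).
$$
The bootstrap with resample size $M_N\to\infty$ is the substitution estimator $\tau_{M_N}(\hat P_N)$. It is *consistent* at $P$ if $l(\tau_{M_N}(\hat P_N),\tau(P))\to0$ in probability. We say that it *fails* at $P$ if, for some $\gamma=\gamma(P)>0$,
$$
\limsup_{N\to\infty}\ {\Pr}_P\big(l(\tau_{M_N}(\hat P_N),\tau(P))\ge\gamma\big)=1. \tag{1.1}
$$
It *fails persistently* if (1.1) holds with $\lim$ in place of $\limsup$.

Putter and van Zwet (1996, Theorem 1.2) proved that a pointwise convergent sequence of continuous maps $\tau_N$ is equicontinuous outside a set of the first category. Our maps $\tau_N$ are Hellinger-continuous. Hence any consistent scheme with values in $\mathscr P(s,L)$ gives a bootstrap that is consistent outside a set of the first category in that model, whatever the resample size. For parametric families, they point out that similar results hold with an exceptional set of Lebesgue measure zero [Putter (1994)]. For larger models they use category, since Lebesgue measure is not available.

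Lebesgue measure is available on every line in the model, however, and this is enough to ask whether the exceptional set is also small in measure.

**DEFINITION.** Let $\mathscr P$ be $\mathscr P(s)$ or $\mathscr P(s,L)$. A *direction* is a function $g\in C^s$ with $g\neq0$ and $\int g=0$. A statement holds for *almost every* $P\in\mathscr P$ if there is a direction $g$ such that, for every $f\in\mathscr P$, the set
$$
\{t\in\mathbb R:\ f+tg\in\mathscr P\text{ and the statement is false at }f+tg\}
$$
has Hausdorff dimension zero.

If $\|f\|_s<L$ and $\min f>1/L$, then $f+tg\in\mathscr P(s,L)$ for all $t$ in an interval around $0$, so the definition is not vacuous. It is a strong form of prevalence, the translation invariant notion of "almost every" due to Christensen (1972) and Hunt, Sauer and Yorke (1992), and adapted to convex sets by Anderson and Zame (2001).

Call $T_N$ a *finite modification* of the sample mean if $T_N-\bar X_N$ takes only the values $0$ and $1$ and, for every sequence of observations in $[0,1]^\infty$, vanishes for all but finitely many $N$. For such an estimator, $Q^N(T_N\ne\bar X_N)\to0$ for every distribution $Q$.

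**THEOREM 1.1.** *Let $s_0>0$, let $M_N=N$ and let $\hat P_N$ be any resampling scheme that is consistent on $\mathscr P(s_0)$. Then there is a finite modification of the sample mean such that, for every $s\ge s_0$, its bootstrap fails at almost every $P\in\mathscr P(s)$.*

*If the scheme is uniformly consistent on each $\mathscr P(s_0,L)$, the modification can be chosen so that the failure is persistent.*

The constant $\gamma$ in (1.1) may be small for some $P$, but it can be made close to $1$ on most of each line. We express this through the usual interval for $\mu(P)$ of nominal level $1-\alpha$,
$$
\big[\,T_N-N^{-1/2}\hat q_{1-\alpha/2},\ \ T_N-N^{-1/2}\hat q_{\alpha/2}\,\big], \tag{1.2}
$$
where $\hat q_p$ is the $p$-quantile of $\tau_N(\hat P_N)$.

**COROLLARY 1.1.** *Let $\hat P_N$ be uniformly consistent on $\mathscr P=\mathscr P(s,L)$. There is a direction $g$ such that, for all $\alpha,\varepsilon\in(0,1)$, some finite modification has the following property. For every $f\in\mathscr P$ and all $t$ with $f+tg\in\mathscr P$, apart from a set of $t$ of Lebesgue measure at most $\varepsilon$, the coverage probability of (1.2) at $f+tg$ tends to zero.*

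The standard remedy for an inconsistent bootstrap is a smaller resample. For schemes with values in the model, which is the setting of Putter and van Zwet, we can say exactly how small it has to be.

**THEOREM 1.2.** *Let $\mathscr P=\mathscr P(s,L)$ and $M_N\to\infty$.*

(i) *If $M_N=O(N^{2s/(2s+1)})$, there is a consistent scheme with values in $\mathscr P$ whose bootstrap is consistent at every $P\in\mathscr P$, for every estimator with $T_N-\bar X_N=o_P(N^{-1/2})$ on $\mathscr P$.*

(ii) *If $M_N/N^{2s/(2s+1)}$ is unbounded, then for every scheme that has values in $\mathscr P$ and is consistent on $\mathscr P$, there is a finite modification whose bootstrap fails at almost every $P\in\mathscr P$.*

(iii) *If $M_N/N^{(4s+1)/(4s+2)}$ is unbounded, the conclusion of* (ii) *holds for every scheme that is consistent on $\mathscr P$, wherever it takes its values.*

We do not know whether the exponent in (iii) is the best possible for a given $s$.

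Section 2 relates these results to earlier work, and Section 3 contains examples that mark their limits. The main estimates are in Section 4. Theorem 1.1 and its corollary are proved in Section 5, and Theorem 1.2 in Section 6.

## 2. The bootstrap

In Theorem 1.2(ii), the same bootstrap is consistent outside a set of the first category and fails almost everywhere. A conflict between category and measure is familiar for Bayes estimators, where measure gives the favorable answer [Doob (1949), Freedman (1965)]. Here the roles are reversed. There is also an analogue in analysis: Preiss and Tišer (1995) showed that a separable Banach space of infinite dimension contains a $\sigma$-porous set whose complement is null on every line.

The best Hellinger rate of estimation in $\mathscr P(s,L)$ is $a_N=N^{-s/(2s+1)}$, so the threshold in Theorem 1.2 is $M_N=a_N^{-2}$. This resample size appears in Section 2 of Putter and van Zwet (1996). They note that for convergent $\tau_N$ it adds nothing to their category theorem, which needs no rate. Theorem 1.2 shows that the same size becomes decisive when exceptional sets are judged by measure.

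Our failures differ from the parametric ones. In locally asymptotically normal models, Beran (1997) identifies the success of the parametric bootstrap with local asymptotic equivariance of the estimator. The Hodges estimator lacks this property at one point [Beran (1982)]. By contiguity, a finite modification has it at every point of every smooth parametric submodel, including the lines $f+tg$. Its bootstrap fails because the scheme does not know $f$.

It is also well known that a statistic can be made to react to ties, and that this defeats resampling from the empirical distribution [cf. Bickel, Götze and van Zwet (1997)]. That device depends on the particular scheme, and smoothing removes the ties. More recently, Awan and Cai (2020) showed that parametric bootstrap samples do not approach genuine samples in total variation. Axelrod, Garg, Han, Sharan and Valiant (2022) gave minimax lower bounds for arbitrary methods of enlarging a sample. These bounds allow the distinguishing test to know $P$, whereas a statistic cannot use $P$ and here must also have the right limit at every $P$. Prevalence has been used by Fraysse (2009) to study rates of convergence for classes of wavelet estimators. We know of no earlier result on almost everywhere failure of the bootstrap for arbitrary schemes.

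The proof has three steps. First, a sample from $\mathscr P(s,L)$ carries information of order at most $N^{1/(2s+1)}$ about $P$. Among the signed sums of a larger number of bumps, there is therefore one, say $\eta$, with which the scheme cannot align itself under any $P$ in the model. Either $\int\eta\,d\hat P_N$ is very small, or $\hat P_N$ is visibly too rough, and a test can detect both from the resample.

Second, we build $g$ from the functions $\eta$ belonging to successive sample sizes. At almost every point of a line parallel to $g$, genuine data then set off only finitely many of the tests.

Third, we let the estimator react to a test only if none of the much earlier tests has been set off. This makes it a finite modification. A consistent scheme reproduces the behavior of the early tests, so the reaction is still seen in the resample.

The resulting estimator is artificial, and our theorems make no claim about any particular statistic in common use. They show that asymptotic linearity at every $P$ does not justify a bootstrap in these models even at almost every $P$, however the consistent scheme is chosen in advance.

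## 3. Examples

**EXAMPLE 3.1** (Common schemes). The empirical distribution is uniformly consistent on the class of all distributions on $[0,1]$. So is a kernel smoothing of it with bandwidth $h_N\to0$, if mass outside $[0,1]$ is moved to the nearest endpoint. Both are subject to the persistent form of Theorem 1.1 and to Corollary 1.1.

Tran, Ye, Ding and Han (2026) prove that resampling from a Wasserstein-consistent generative model works for smooth M-estimators. On $[0,1]$, Wasserstein consistency is consistency in our sense. By Theorem 1.1, no scheme that is consistent on $\mathscr P(s)$ extends this conclusion to all asymptotically linear estimators.

**EXAMPLE 3.2** (Small resamples). Let $\hat P_N$ be the empirical distribution and $M=o(N^{1/2})$. A resample contains a repeated index with probability at most $M^2/N$. For a finite modification it follows that
$$
E_P\,\hat P_N^M(T_M\ne\bar X_M)\le P^M(T_M\ne\bar X_M)+M^2/N\to0,
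$$
so the bootstrap is consistent everywhere. This argument is due to Politis and Romano (1994); see also Bickel, Götze and van Zwet (1997).

The exponent in Theorem 1.2(iii) tends to $1/2$ as $s\to0$. Thus if $M_N\ge N^b$ for some $b>1/2$ and $s$ is small enough, every scheme that is consistent on $\mathscr P(s,L)$ fails almost everywhere for some finite modification. No other consistent choice of resampling distribution can therefore raise the exponent $1/2$ for all Hölder densities.

**EXAMPLE 3.3** (Resampling from a posterior draw). The direction $g$ depends on the scheme, and it cannot be replaced by a prior fixed in advance. Let $\Lambda$ be a prior with support $\mathscr P(s,L)$; every prior on this model is dominated by one of this kind. Draw $\hat P_N$ from the posterior. In this model the Kullback–Leibler divergence is at most $4L^2H^2$, so the scheme is consistent at every $P$ by the theorem of Schwartz (1965).

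Since $P$ is almost surely a measurable function of $X_1,X_2,\ldots$, the martingale argument of Doob (1949) shows that, for every Borel set $F$, we have $\Pr_P(\hat P_N\in F)\to1$ for $\Lambda$-almost all $P\in F$. Apply this to the countably many sets
$$
F=\{Q:\ \tau_M(Q)\in B\text{ for all }M\ge m\},
$$
where $m\ge1$ and $B$ runs through a countable base for the topology of $l$. If $\tau(P)\in B$, then $P\in F$ for some $m$. Hence the bootstrap is consistent $\Lambda$-almost everywhere, for each of our estimators and every $M_N\to\infty$. Theorem 1.2(ii) nevertheless applies to this scheme.

**EXAMPLE 3.4** (Symmetric estimators). Our modifications depend on the order of the observations, but this is not the cause of the failure. Let $V_N$ be the average of $T_N-\bar X_N$ over all permutations of the sample, and put $T_N'=\bar X_N+N^{-1/2}V_N$. Then $E_QV_N=Q^N(T_N\ne\bar X_N)\to0$. Thus $T'_N$ is symmetric and asymptotically equivalent to $\bar X_N$ under every $Q$.

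Under $Q$, the variable $M^{1/2}(T'_M-\mu(Q))$ has mean $Q^M(T_M\ne\bar X_M)$ and second moment at most $9/4$. On laws with this moment bound, the mean is uniformly continuous for $l$. Our proofs bound $\hat P_N^M(T_M\ne\bar X_M)$ from below, so the failures in Theorems 1.1 and 1.2 also occur for $T'_N$.

## 4. Recognizing a resample

In this section $s$ and the scheme are fixed, and consistency is not needed. The letter $C$ denotes constants depending only on $s$ and $L$. We write $Qh=\int h\,dQ$ and use $|\cdot|$ for the Euclidean norm.

Fix an infinitely differentiable function $\psi$ with support in $(0,1)$, such that $\int\psi^2=1$ and $\int x^i\psi(x)\,dx=0$ for all integers $0\le i<s$. For an integer $d\ge1$, define
$$
\varphi_i(x)=d^{1/2}\psi(dx-i+1),\qquad \theta(Q)=(Q\varphi_1,\ldots,Q\varphi_d).
$$
The $\varphi_i$ have disjoint supports and $\int|\varphi_i|\le d^{-1/2}$. Subtracting a Taylor polynomial from the density on each support gives
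$$
|\theta(P)|\le Ld^{-s}\qquad\text{for }P\in\mathscr P(s,L). \tag{4.1}
$$
For a sign vector $a\in\{-1,1\}^d$, let $\eta_a=d^{-1/2}\sum_i a_i\varphi_i$. Then
$$
\int\eta_a=0,\qquad\int\eta_a^2=1,\qquad\|\eta_a\|_\infty=\|\psi\|_\infty,\qquad\|\eta_a\|_u\le C_u d^{\,u}\quad(u>0), \tag{4.2}
$$
where $C_u$ depends only on $\psi$ and $u$. We measure the alignment of $Q$ with $\eta_a$ by
$$
Z_a(Q)=\frac{d\,(Q\eta_a)^2}{|\theta(Q)|^2}=\frac{\langle a,\theta(Q)\rangle^2}{|\theta(Q)|^2}\in[0,d],
$$
with $0/0=0$.

**LEMMA 4.1.** *For all positive integers $K$ and $d$ there is a sign vector $a$, not depending on $L$, such that*
$$
E_PZ_a(\hat P_N)\le CK^{1/(2s+1)}
$$
*for all $L$, all $P\in\mathscr P(s,L)$ and all $N\le K$.*

The proof combines the mixture over a net used by Yang and Barron (1999) with the entropy inequality, applied as in Russo and Zou (2016).

**PROOF.** Put $\kappa=K^{1/(2s+1)}$, so that $K\kappa^{-2s}=\kappa$. It suffices to consider integers $L\ge2$. By Kolmogorov and Tikhomirov (1961), for $0<\varepsilon\le1$ the set $\mathscr P(s,L)$ contains an $\varepsilon$-net for the supremum norm with at most $\exp(C\varepsilon^{-1/s})$ elements. Let $\mathscr F_L$ be such a net for $\varepsilon=\kappa^{-s}$, and define a distribution on $[0,1]^K$ by
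$$
R=\sum_{L\ge2}\frac{2^{1-L}}{\#\mathscr F_L}\sum_{Q\in\mathscr F_L}Q^K .
$$
For $P\in\mathscr P(s,L)$ with density $f$, choose $Q\in\mathscr F_L$ with density $q$ within $\kappa^{-s}$ of $f$. Their Kullback–Leibler divergence satisfies $\mathrm{KL}(P,Q)\le\int(f-q)^2/q\le L\kappa^{-2s}$. Keeping only this term of the mixture, we find
$$
\mathrm{KL}(P^K,R)\le KL\kappa^{-2s}+\log\#\mathscr F_L+L\log2\le C\kappa. \tag{4.3}
$$

Now let $a$ be uniform on $\{-1,1\}^d$, and let $G$ be an independent standard normal variable. For any unit vector $z$, the inequality $\cosh x\le\exp(x^2/2)$ gives
$$
E\exp(\langle a,z\rangle^2/4)=E\exp(G\langle a,z\rangle/\sqrt2)\le E\exp(G^2/4)=\sqrt2 .
$$
Let $E_R$ denote expectation when the data have law $R$ and $U$ is independent of them. By Fubini's theorem, some fixed $a$ satisfies
$$
\sum_{N\le K}E_R\exp(Z_a(\hat P_N)/4)\le\sqrt2\,K.
$$
For a bounded function $Y$ of the data and $U$, the entropy inequality states that $E_PY\le\mathrm{KL}(P^K,R)+\log E_R\exp(Y)$. Take $Y=Z_a(\hat P_N)/4$ and use (4.3) and $\log(\sqrt2K)\le C\kappa$. □

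To detect a rough $\hat P_N$ we use quadratic statistics of the kind familiar from nonparametric testing [cf. Ingster (1987)]. Let $h=(h_1,\ldots,h_d)$ be a vector of continuous functions with disjoint supports. For $2n$ observations, define
$$
S_h=\Big\langle\frac1n\sum_{i=1}^nh(X_i),\ \frac1n\sum_{i=n+1}^{2n}h(X_i)\Big\rangle .
$$

**LEMMA 4.2.** *For any distribution $Q$, put $b=|Qh|^2$ and $v=\{\sum_i(Qh_i^2)^2\}^{1/2}$. Then*
$$
Q^{2n}(S_h\ge z)\le\frac{b+v/n}{z}\quad\text{if }z>0,\qquad Q^{2n}(S_h<b/2)\le\frac{12v}{nb}\quad\text{if }b>0 .
$$

**PROOF.** Since the supports are disjoint, the covariance matrix $\Sigma$ of $h(X_1)$ satisfies $0\le\Sigma\le\operatorname{diag}(Qh_i^2)$. Hence $\operatorname{tr}\Sigma^2\le v^2$, and the eigenvalues of $\Sigma$ are at most $v$. We have $ES_h=b$ and
$$
\operatorname{Var}S_h=\frac2n\langle Qh,\Sigma\,Qh\rangle+\frac{\operatorname{tr}\Sigma^2}{n^2}\le\frac{2bv}n+\frac{v^2}{n^2}.
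$$
Thus $E|S_h|\le(ES_h^2)^{1/2}\le b+v/n$, which gives the first bound. With $r=v/(nb)$, Chebyshev's inequality bounds the second probability by $\min(1,8r+4r^2)\le12r$. □

**LEMMA 4.3.** *Let $K,d,n$ be positive integers, let $\delta>0$ and $\lambda\ge1$, and let $\eta=\eta_a$ with $a$ as in Lemma 4.1. Put*
$$
\Delta=\frac1\lambda+\frac1{n\delta^2}+\frac{\lambda^2K^{1/(2s+1)}}{\delta^2d^{2s+1}} .
$$
*Assume one of the following:*

(a) *$n\ge d^{2s+1/2}$;*

(b) *the scheme takes its values in $\mathscr P(s,L)$, and $\lambda\ge L$.*

*Then there is a closed set $A\subset[0,1]^{2n}$, not depending on $L$ in case* (a)*, such that for every $P\in\mathscr P(s,L)$,*
$$
E_P\,\hat P_N^{2n}(A^c)\le C\Delta\qquad\text{for all }N\le K, \tag{4.4}
$$
$$
P^{2n}(A)\le C\Delta\qquad\text{if }|P\eta|\ge2\delta. \tag{4.5}
$$

**PROOF.** Let $A^0$ be the set where $|(2n)^{-1}\sum_{i\le2n}\eta(X_i)|\le\delta$. As $\eta$ is bounded by $\|\psi\|_\infty$, Chebyshev's inequality gives, for every $Q$,
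$$
Q^{2n}(A^0)\le\frac C{n\delta^2}\ \text{ if }|Q\eta|\ge2\delta,\qquad Q^{2n}(A^0)\ge1-\frac C{n\delta^2}\ \text{ if }|Q\eta|\le\frac\delta2. \tag{4.6}
$$
If $|Q\eta|>\delta/2$ and $|\theta(Q)|<2\lambda d^{-s}$, then $Z_a(Q)\ge\delta^2d^{2s+1}/(16\lambda^2)$. By Lemma 4.1 and Markov's inequality, for $N\le K$,
$$
{\Pr}_P\big(|\hat P_N\eta|>\delta/2,\ |\theta(\hat P_N)|<2\lambda d^{-s}\big)\le C\Delta. \tag{4.7}
$$
In case (b), the second inequality inside (4.7) always holds, by (4.1). Hence $A=A^0$ has the required properties.

In case (a), write $\varphi=(\varphi_1,\ldots,\varphi_d)$, $\varphi^2=(\varphi_1^2,\ldots,\varphi_d^2)$ and $\omega(Q)=|Q\varphi^2|$, and take
$$
A=A^0\cup\{S_\varphi\ge\lambda^2d^{-2s}\}\cup\{S_{\varphi^2}\ge\lambda^2d\}.
$$
In Lemma 4.2, the choice $h=\varphi$ has $b=|\theta(Q)|^2$ and $v=\omega(Q)$. The choice $h=\varphi^2$ has $b=\omega(Q)^2$ and $v\le Cd\,\omega(Q)$, because $\varphi_i^4\le Cd\varphi_i^2$.

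For $P\in\mathscr P(s,L)$ we have $\omega(P)\le Ld^{1/2}$. By (4.1) and (a), the quantity $b+v/n$ is at most $Cd^{-2s}$ for the first choice and at most $Cd$ for the second. Each of the last two sets in the definition of $A$ therefore has probability at most $C/\lambda^2$. With (4.6), this proves (4.5).

For an arbitrary $Q$, consider three cases.

1. If $\omega(Q)\ge2\lambda d^{1/2}$, then Lemma 4.2 with $h=\varphi^2$ gives $Q^{2n}(A^c)\le Cd/(n\omega(Q))\le C/\lambda$.
2. If $\omega(Q)<2\lambda d^{1/2}$ and $|\theta(Q)|\ge2\lambda d^{-s}$, then Lemma 4.2 with $h=\varphi$ gives $Q^{2n}(A^c)\le6d^{2s+1/2}/(n\lambda)\le6/\lambda$.
3. If $|Q\eta|\le\delta/2$, then (4.6) gives $Q^{2n}(A^c)\le C/(n\delta^2)$.

By (4.7), the probability that $\hat P_N$ falls under none of these cases is at most $C\Delta$. This proves (4.4). □

## 5. Proof of Theorem 1.1

Genuine data may set off infinitely many of the tests of Section 4, for instance when $P$ is uniform. The next lemma replaces the tests by events of which only finitely many can occur.

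Let $1=m_0<m_1<\cdots$ be integers. Let $\mathscr N_1,\mathscr N_2,\ldots$ be nonempty finite sets of sample sizes with $\min\mathscr N_j\to\infty$. We call a sequence of Borel sets $W_j\subset[0,1]^\infty$ *terminating* if $W_j$ depends only on the coordinates $2,\ldots,m_j$ and no point belongs to infinitely many $W_j$.

**LEMMA 5.1.** *Let $A_j\subset[0,1]^\infty$ be closed sets depending only on the coordinates $m_{j-1}+1,\ldots,m_j$, and put*
$$
\pi_j(Q)=Q^\infty(A_j),\qquad c(Q)=\prod_{j\ge1}(1-\pi_j(Q)).
$$
*Let $\mathscr P$ be the union of Hellinger-compact sets $\mathscr K_1\subset\mathscr K_2\subset\cdots$. Assume that the scheme is consistent on $\mathscr P$, and that $\max_{N\in\mathscr N_j}E_P(1-\pi_j(\hat P_N))\to0$ for every $P\in\mathscr P$. Then there is a terminating sequence $W_j$ such that*
$$
\liminf_{j\to\infty}\ \max_{N\in\mathscr N_j}E_P\big[c(P)-\hat P_N^\infty(W_j)\big]^+=0\qquad\text{for every }P\in\mathscr P. \tag{5.1}
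$$
*If the scheme is uniformly consistent on each $\mathscr K_k$, the sequence can be chosen so that (5.1) holds with $\lim$ in place of $\liminf$.*

**PROOF.** We take
$$
W_j=A_j\setminus\bigcup_{i\le J(j)}A_i
$$
for integers $0\le J(j)<j$ with $J(j)\to\infty$. A point of $W_j$ lies in $A_j$, and hence in no $W_i$ with $J(i)\ge j$. Any such sequence is therefore terminating.

Put $\rho_k(Q)=\prod_{i\le k}(1-\pi_i(Q))$ and
$$
D(k,j,P)=\max_{N\in\mathscr N_j}E_P\big[\rho_k(P)-\rho_k(\hat P_N)\big]^+ .
$$
By independence, $Q^\infty(W_j)=\pi_j(Q)\rho_{J(j)}(Q)$. As $c\le\rho_k$, the maximum in (5.1) is at most
$$
D(J(j),j,P)+\max_{N\in\mathscr N_j}E_P(1-\pi_j(\hat P_N)).
$$
It remains to choose $J$ so as to control the first term.

The function $\rho_k(Q)$ is the $Q^{m_k}$-probability of an open set. It is therefore Hellinger-continuous, and lower semicontinuous for weak convergence. The first property shows that $D(k,j,\cdot)$ is Hellinger-continuous. The second, with consistency, shows that $D(k,j,P)\to0$ as $j\to\infty$, for fixed $k$ and $P\in\mathscr P$.

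Put $j_1=1$. Given $j_k$, the relatively open sets $\{P\in\mathscr K_k:D(k,j,P)<1/k\}$ with $j>j_k$ cover $\mathscr K_k$. Choose $j_{k+1}>j_k$ so that those with $j\le j_{k+1}$ already cover it. Define $J(j)=k$ for $j_k<j\le j_{k+1}$, and $J(j)=0$ for $j\le j_1$. For every $P\in\mathscr P$ and all large $k$, some $j\in(j_k,j_{k+1}]$ has $D(J(j),j,P)<1/k$. This proves (5.1).

For the last assertion, fix $k$ and $\varepsilon>0$. There is an $r>0$ such that $\rho_k(Q)>\rho_k(P)-\varepsilon$ whenever $P\in\mathscr K_k$ and $l(P,Q)<r$. Indeed, otherwise there would be counterexamples $(P_i,Q_i)$ with $l(P_i,Q_i)\to0$ and, by compactness, $H(P_i,P)\to0$ for some $P$. Then $Q_i\to P$ weakly, so that $\liminf\rho_k(Q_i)\ge\rho_k(P)=\lim\rho_k(P_i)$, a contradiction.

Uniform consistency now gives $D(k,j,\cdot)\to0$ uniformly on $\mathscr K_k$. Choose $1\le j_1<j_2<\cdots$ with $D(k,j,\cdot)<1/k$ on $\mathscr K_k$ for all $j>j_k$, and define $J$ as before. Then $D(J(j),j,P)\to0$ for every $P\in\mathscr P$. □

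We now choose the tests and the direction so that $c(P)>0$ almost everywhere.

**LEMMA 5.2.** *Let $0<s\le u$, let $\mathscr P$ be $\mathscr P(s)$ or $\mathscr P(s,L)$, and let the scheme be consistent on $\mathscr P$. Put $K_j=\max\mathscr N_j$. Let $n_j$ and $d_1\le d_2\le\cdots$ be positive integers with $2n_j\le m_j-m_{j-1}$ and, for all large $j$,*
$$
n_j\ge2^{9j}d_j^{\,2u},\qquad d_j^{\,1-2(u-s)}\ge2^{9j}K_j^{1/(2s+1)}. \tag{5.2}
$$
*Assume either that $n_j\ge d_j^{\,2s+1/2}$ for all large $j$, or that $\mathscr P=\mathscr P(s,L)$ and the scheme takes its values in $\mathscr P$.*

*Then there are a direction $g\in C^u$, a terminating sequence $W_j$ and a function $c:\mathscr P\to[0,1]$ satisfying (5.1), such that for every $f\in\mathscr P$ the set*
$$
\{t:\ f+tg\in\mathscr P,\ c(f+tg)=0\}
$$
*has Hausdorff dimension zero. The following can also be arranged, together if both apply.*

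(a) *If the scheme is uniformly consistent on each $\mathscr P(s,L')\subset\mathscr P$, then (5.1) holds with $\lim$.*

(b) *If $\mathscr P=\mathscr P(s,L)$ and $\varepsilon>0$, then for every $f\in\mathscr P$ the set $\{t:f+tg\in\mathscr P,\ c(f+tg)<1-\varepsilon\}$ has Lebesgue measure at most $\varepsilon$. The direction $g$ does not depend on $\varepsilon$.*

**PROOF.** Let $\eta_j$ be the function supplied by Lemma 4.1 for $K_j$ and $d_j$. Put $\lambda_j=2^j$ and $\delta_j=8^{-j}d_j^{-u}$. For all $j$ from some $j_0$ on, Lemma 4.3 applies with these values, and (5.2) gives
$$
\Delta_j=2^{-j}+\frac{2^{6j}d_j^{\,2u}}{n_j}+\frac{2^{8j}K_j^{1/(2s+1)}}{d_j^{\,1-2(u-s)}}\le3\cdot2^{-j}.
$$
For $j\ge j_0$, let $A_j$ be the set of that lemma, placed on the coordinates $m_{j-1}+1,\ldots,m_{j-1}+2n_j$. For $j<j_0$, let $A_j$ be empty. We remain free to increase $j_0$.

Define
$$
g=\sum_{j\ge1}\zeta_j4^{-j}d_j^{-u}\eta_j,
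$$
where the signs $\zeta_j=\pm1$ are chosen successively so that
$$
\zeta_j\int\eta_j\sum_{i<j}\zeta_i4^{-i}d_i^{-u}\eta_i\ge0 .
$$
By (4.2), the series converges in $C^u$ and $\int g=0$. Since $|\int\eta_i\eta_j|\le1$ and $d_j$ is nondecreasing,
$$
\Big|\int g\eta_j\Big|\ge d_j^{-u}\Big(4^{-j}-\sum_{i>j}4^{-i}\Big)=\tfrac23\,4^{-j}d_j^{-u}.
$$
In particular $g\ne0$. For any $f\in\mathscr P$, the set
$$
I_j(f)=\Big\{t:\ \Big|\int(f+tg)\eta_j\Big|<2\delta_j\Big\}
$$
is an interval of length at most $6\cdot2^{-j}$. Every positive power of these lengths is summable, so $I(f)=\limsup_jI_j(f)$ has Hausdorff dimension zero. By (4.5),
$$
\pi_j(f+tg)\le C2^{-j}\qquad\text{if }f+tg\in\mathscr P(s,L)\text{ and }t\notin I_j(f). \tag{5.3}
$$
When $\mathscr P=\mathscr P(s)$, this holds for every $L$. Hence $\sum_j\pi_j(f+tg)<\infty$ whenever $f+tg\in\mathscr P$ and $t\notin I(f)$.

To conclude that $c(f+tg)>0$, we must exclude factors $1-\pi_j$ that vanish. Choose $t_0\notin I(1)$ so close to zero that $P_0=1+t_0g\in\mathscr P$. Then $\pi_j(P_0)\to0$, and after increasing $j_0$ we have $\pi_j(P_0)<1$ for all $j$. All members of $\mathscr P$ are mutually absolutely continuous, and $A_j$ depends on finitely many coordinates. Thus $\pi_j(P)<1$ for all $j$ and all $P\in\mathscr P$. It follows that $c(f+tg)>0$ whenever $f+tg\in\mathscr P$ and $t\notin I(f)$.

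For (b), the set $\bigcup_{j\ge j_0}I_j(f)$ has measure at most $12\cdot2^{-j_0}$. Outside it, (5.3) gives $c(f+tg)\ge1-2C2^{-j_0}$. Both bounds are uniform in $f$, so it suffices to increase $j_0$ once more. This does not change $g$.

Finally, (4.4) allows us to apply Lemma 5.1, with $\mathscr K_k=\mathscr P(s,k+1)$ if $\mathscr P=\mathscr P(s)$ and $\mathscr K_k=\mathscr P$ otherwise. This yields the sequence $W_j$, relation (5.1) and assertion (a). □

We need one more observation. For a finite modification, put $w_M(Q)=Q^M(T_M\ne\bar X_M)$. By Chebyshev's inequality, $Q^M(|\bar X_M-\mu(Q)|\ge1/2)\le1/M$. Hence
$$
\tau_M(Q)\big((M^{1/2}/2,\infty)\big)\ge w_M(Q)-1/M. \tag{5.4}
$$
The law $\tau(P)$ gives mass $O(1/M)$ to $(M^{1/2}/2-1,\infty)$. It follows that, uniformly in $P$ and $Q$,
$$
l(\tau_M(Q),\tau(P))\ge w_M(Q)-O(1/M). \tag{5.5}
$$

**PROOF OF THEOREM 1.1.** Take
$$
m_j=4^{j^2},\qquad n_j=m_j/4,\qquad\mathscr N_j=\{m_j,\ldots,m_{j+1}-1\}.
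$$
For a given $s$, put $u=s+1/(16s+8)$ and $d_j=\lceil m_j^\beta\rceil$, where
$$
\frac1{2s+3/4}<\beta<\frac1{2s+1/2}.
$$
Then $2u\beta<(2s+1/2)\beta<1$ and
$$
\beta\{1-2(u-s)\}=\beta\,\frac{2s+3/4}{2s+1}>\frac1{2s+1}.
$$
Since $K_j=m_j^{1+o(1)}$ and $2^{9j}=m_j^{o(1)}$, both (5.2) and $n_j\ge d_j^{\,2s+1/2}$ hold for large $j$.

Define $s_{k+1}=s_k+1/(16s_k+8)$ for $k\ge0$, so that $s_k\to\infty$. For each $k$, apply Lemma 5.2 with $s=s_k$, $u=s_{k+1}$ and $\mathscr P=\mathscr P(s_k)\subset\mathscr P(s_0)$. Call the resulting objects $g_k$, $W_j^{(k)}$ and $c_k$.

Let $G_0,G_1,\ldots$ be disjoint nonempty open subintervals of $[0,1]$. Put $T_N=\bar X_N$ for $N<4$, and
$$
T_N=\bar X_N+\sum_{k\ge0}\mathbf 1\{X_1\in G_k\}\,\mathbf 1_{W_j^{(k)}}\qquad\text{for }N\in\mathscr N_j .
$$
This is a function of $X_1,\ldots,X_N$. The first observation selects at most one $k$, and each sequence $W_j^{(k)}$ is terminating. Hence $T_N$ is a finite modification.

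Let $s\ge s_0$, and choose $k$ with $s_k\le s\le s_{k+1}$. Then $g_k\in C^s$ and $\mathscr P(s)\subset\mathscr P(s_k)$, so $c_k(P)>0$ for almost every $P\in\mathscr P(s)$. Fix such a $P$. As $W_j^{(k)}$ does not involve the first coordinate,
$$
w_N(\hat P_N)\ge\hat P_N(G_k)\,\hat P_N^\infty(W_j^{(k)})\qquad\text{for }N\in\mathscr N_j .
$$
Consistency gives $\hat P_N(G_k)\to P(G_k)>0$ in probability. By (5.1) and (5.5), relation (1.1) holds for every positive $\gamma<P(G_k)c_k(P)$. Under uniform consistency, Lemma 5.2(a) gives the same conclusion along the full sequence of sample sizes. □

**PROOF OF COROLLARY 1.1.** We may assume $\varepsilon<\alpha/2$. Apply Lemma 5.2, with both (a) and (b), to $\mathscr P(s,L)$ and the parameters of the preceding proof. Put $T_N=\bar X_N+\mathbf 1_{W_j}$ for $N\in\mathscr N_j$, and $T_N=\bar X_N$ for $N<4$.

Suppose $c(P)\ge1-\varepsilon$. By (5.1) and (5.4), we have $\hat q_{\alpha/2}\ge N^{1/2}/2$ with probability tending to one. The right endpoint of (1.2) is then at most $T_N-1/2$, whereas $T_N\to\mu(P)$ almost surely. □

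## 6. Proof of Theorem 1.2

Write $\kappa_N=N^{1/(2s+1)}$.

**PROOF OF (i).** That the rate $a_N$ can be attained is classical [cf. Birgé (1983)]; we include the short argument. Let $\mathscr F\subset\mathscr P$ be a $\kappa_N^{-s}$-net for the supremum norm with at most $\exp(C\kappa_N)$ elements, and let $\hat P_N$ maximize the likelihood over $\mathscr F$.

Fix $P\in\mathscr P$, and let $\ell(Q)=\prod_{i\le N}(dQ/dP)(X_i)$. For a point $Q_0$ of the net nearest to $P$, and for every $Q\in\mathscr F$,
$$
E_P\,\ell(Q_0)^{-1}\le(1+L\kappa_N^{-2s})^N\le\exp(L\kappa_N),\qquad E_P\,\ell(Q)^{1/2}\le\exp(-NH^2(P,Q)/2).
$$
If $NH^2(\hat P_N,P)\ge2B\kappa_N$, then either $\ell(Q_0)\le\exp(-B\kappa_N)$, or $\ell(Q)>\exp(-B\kappa_N)$ for some $Q\in\mathscr F$ with $NH^2(P,Q)\ge2B\kappa_N$. By Markov's inequality, this has probability at most
$$
\exp((L-B)\kappa_N)+\exp((C-B/2)\kappa_N),
$$
which tends to zero if $B$ is large. Thus the scheme is consistent, and $M_NH^2(\hat P_N,P)$ is bounded in probability.

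For $P,Q\in\mathscr P$ with densities $f$ and $q$, we have $\int(q-f)^2/f\le4L^2H^2(P,Q)$. By the Cauchy–Schwarz inequality, every Borel set $F\subset[0,1]^M$ therefore satisfies
$$
Q^M(F)\le P^M(F)^{1/2}\exp(2L^2MH^2(P,Q)).
$$
Take $M=M_N$, $Q=\hat P_N$ and $F=\{M^{1/2}|T_M-\bar X_M|>\varepsilon\}$. Then $\hat P_N^M(F)\to0$ in probability for every $\varepsilon>0$, so it suffices to treat the sample mean. By the Berry–Esseen theorem, the law of $M^{1/2}(\bar X_M-\mu(Q))$ under $Q$ approaches $\mathcal N(0,\sigma^2(Q))$ uniformly in $Q\in\mathscr P$. Since $\sigma^2(\hat P_N)\to\sigma^2(P)$ in probability, (i) follows. □

**PROOF OF (ii) AND (iii).** Put $n(N)=\lfloor M_N/4\rfloor$. In case (ii), restrict $N$ to an infinite set along which $n(N)/\kappa_N^{2s}\to\infty$, and let
$$
d(N)=\big\lceil\{\kappa_N\,n(N)^{1/(2s)}\}^{1/2}\big\rceil .
$$
In case (iii), restrict $N$ to an infinite set along which $n(N)/\kappa_N^{2s+1/2}\to\infty$, and let
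$$
d(N)=\big\lfloor n(N)^{1/(2s+1/2)}\big\rfloor ,
$$
so that $n(N)\ge d(N)^{2s+1/2}$. In both cases, along the chosen set,
$$
n(N)/d(N)^{2s}\to\infty,\qquad d(N)/\kappa_N\to\infty .
$$

We can therefore choose $N_1<N_2<\cdots$ in this set such that the numbers
$$
m_j=M_{N_j},\qquad n_j=n(N_j),\qquad d_j=d(N_j),\qquad K_j=N_j
$$
satisfy (5.2) with $u=s$, the $d_j$ are nondecreasing, and $m_j\ge\max(4,2m_{j-1})$. The last condition gives $2n_j\le m_j-m_{j-1}$. Apply Lemma 5.2 with $\mathscr N_j=\{N_j\}$, and define
$$
T_M=\bar X_M+\mathbf 1_{W_j}\qquad\text{for }m_j\le M<m_{j+1},
$$
with $T_M=\bar X_M$ for $M<m_1$. This is a finite modification, and $w_{m_j}(Q)=Q^\infty(W_j)$. For almost every $P\in\mathscr P$ we have $c(P)>0$. For such $P$, (5.1) and (5.5) give (1.1) with $\gamma=c(P)/2$. □
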